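# Tree Wasserstein Distance of Every Order in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-sliced methods compare probability measures by moving them onto trees, where the 1-Wasserstein distance has a closed form. No such formula is known for other orders. For this reason the Distance-based Tree-Sliced Wasserstein (Db-TSW) distance and its relatives are of order one, while Sliced Wasserstein is available in every order. We determine the complexity of the missing orders. For every fixed rational $p>0$, we solve optimal transport with cost $d^p$ on any tree with $N$ vertices in deterministic time $N^{1+o(1)}$, up to polylogarithmic factors in the numerical data and the accuracy. The solution is exact when $p$ is an integer. The algorithm reduces the problem to logarithmically many sparse minimum-cost flows. We also prove the converse: for every such $p\ne1$, transport on a chain of lines is as hard as minimum-cost flow on arbitrary directed graphs. In particular, $W_2$ on trees has no efficiently parallelizable formula unless $\mathrm{NC}=\mathrm P$. On the $k$ concurrent lines used by Db-TSW, we express $W_p^p$ as the minimum of an explicit convex function of $2k$ variables.

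## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other (Peyré & Cuturi, 2019). For measures with $N$ atoms it is a linear program in $N^2$ variables, so much effort has gone into finding ground spaces on which it is easier.

The line is the basic example. Sorting solves the problem for all $p\ge1$, which is the basis of the Sliced Wasserstein (SW) distance (Rabin et al., 2011). Trees are the next example, but their closed form covers only $p=1$ (Evans & Matsen, 2012; Le et al., 2019). Tran et al. (2024) slice measures along chains of lines. Tran et al. (2025a) replace the chains by concurrent lines to obtain the parallelizable Db-TSW, and Tran et al. (2025b) add nonlinear projections. All of these distances are of order one. This paper asks what the other orders cost, and how the answer depends on the shape of the tree.

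**Related work.** Fast algorithms on trees concern the cost $d$ itself, including in the unbalanced setting (Sato et al., 2020). The closed forms of order $p$ in Evans & Matsen (2012) and Le et al. (2022) define distances different from $W_p$. For convex costs, near-linear algorithms are known on the circle (Delon et al., 2010) and for partial matchings on the line (Angrick et al., 2026). Concave costs are nontrivial even on the line (Delon et al., 2012).

For general masses on a general tree, the best earlier bound that we know for an exact or high-accuracy solution is $N^{2+o(1)}$. It comes from running the flow algorithm of Chen et al. (2022) on the complete bipartite graph. For unit masses, geometric scaling algorithms use about $N^{3/2}$ dynamic nearest-neighbor operations (Sharathkumar & Agarwal, 2012).

We use several established ideas:

- Monge matrices (Hoffman, 1963; Aggarwal et al., 1987) and hub labelings (Gavoille et al., 2004).
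- The replacement of a dense bipartite graph by a sparse network (Feder & Motwani, 1995; Cabello et al., 2024).
- The improvement of an approximation through vertex potentials, as in Klein & Subramanian (1997) for shortest paths and Zuzic (2023) for undirected transshipment.

The new step is that the *reduced* costs of transport on a tree have sparse factor-two representations, whichever feasible potentials have been subtracted.

**Contribution.** We prove three results.

1. Transport of any order on any tree can be solved in almost-linear time (Theorem 5.1). This follows from a theorem about every cost that is a minimum of Monge matrices. That theorem also covers graphs of bounded treewidth, and gives time $N^{3/2+o(1)}$ on planar graphs.
2. For every order other than one, transport on a chain of lines encodes arbitrary minimum-cost flow with a linear number of vertices (Theorem 5.3). The two problems therefore have the same complexity up to polylogarithmic factors.
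3. On $k$ concurrent lines, transport of order $p\ge1$ reduces to sorting and a convex problem in $2k$ variables (Theorem 3.1). This makes Db-TSW computable in every such order without a flow solver.

**Organization.** Section 2 fixes the setting, and Section 3 treats concurrent lines. Section 4 solves transport for minima of Monge matrices. Section 5 gives the algorithm for trees and the converse reduction. All proofs are in the Appendix.

## 2 Preliminaries

**Wasserstein Distance.** For finitely supported probability measures $\mu,\nu$ on a metric space and $p>0$, let
$$\mathrm{OT}_p(\mu,\nu)=\min_\pi\sum_{x,y}d(x,y)^p\,\pi(x,y),$$
where $\pi$ ranges over plans with marginals $\mu$ and $\nu$. For $p\ge1$, put $W_p=\mathrm{OT}_p^{1/p}$.

**Tree Wasserstein Distance.** On a rooted tree with edge lengths $|e|$, let $\mathcal T_e$ be the subtree below $e$. Then
$$W_1(\mu,\nu)=\sum_e|e|\,\bigl|\mu(\mathcal T_e)-\nu(\mathcal T_e)\bigr|.\tag{1}$$

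An instance of *tree transport* consists of a tree with $N$ vertices and positive integer edge lengths, together with measures on its vertices whose masses are multiples of $1/M$. The integer $U\ge2$ bounds both $M$ and the total edge length. A plan is *integral* if its entries are multiples of $1/M$, and it is listed by its nonzero entries. To *solve the instance to accuracy* $\varepsilon\in(0,1/2]$ is to find an integral plan of cost at most $(1+\varepsilon)\mathrm{OT}_p$. The order $p$ is fixed, and implicit constants may depend on it.

**Monge Matrices.** A matrix $A$ is *Monge* if
$$A(i,j)+A(i',j')\le A(i,j')+A(i',j)\qquad(i\le i',\ j\le j').$$
Subtracting a function of the row and a function of the column preserves this property.

Let $a_i$ be nondecreasing. The matrix $h(a_i+b_j)$ is Monge if $h$ is convex and $b_j$ is nonincreasing, or if $h$ is concave and $b_j$ is nondecreasing. All row minima, or all column minima, of an $r\times s$ Monge matrix can be located with $O(r+s)$ operations (Aggarwal et al., 1987).

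**Minimum-Cost Flow.** The input is a directed graph with $m$ arcs, together with integer capacities $\kappa_e\ge1$, costs $w_e$ and node balances $b_i$, all at most $Q\ge2$ in absolute value. A flow satisfies $0\le f_e\le\kappa_e$, and at each node $i$ its outflow minus its inflow is $b_i$. We assume that a flow exists, and ask for an integral flow minimizing $w\cdot f$. This problem can be solved deterministically in time $m^{1+o(1)}\log^{O(1)}Q$ (van den Brand et al., 2023, building on Chen et al., 2022).

## 3 Db-TSW and the Restriction to Order One

### 3.1 Review of Db-TSW

A *tree system* $\mathcal L$ is a family of $k$ lines glued into a metric tree. In a *chain*, each line is glued to the next at one point. In a *concurrent* system, all lines are glued at one root.

A splitting map $\alpha$ divides the mass of each point of $\mathbb R^d$ among its orthogonal projections onto the lines. This turns $\mu$ into a measure $\mathcal R^\alpha_{\mathcal L}\mu$ on $\mathcal L$. Given a distribution $\sigma$ on concurrent systems, consider
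$$\text{Db-TSW}_p(\mu,\nu)=\Bigl(\int W_p^p(\mathcal R^\alpha_{\mathcal L}\mu,\mathcal R^\alpha_{\mathcal L}\nu)\,d\sigma(\mathcal L)\Bigr)^{1/p},\qquad p\ge1.$$
The case $p=1$ is the distance of Tran et al. (2025a). The case $k=1$, with uniform directions, is $\mathrm{SW}_p$. Minkowski's inequality gives the triangle inequality. Since $W_p\ge W_1$, the quantity $\text{Db-TSW}_p$ separates any two measures that Db-TSW separates. The difficulty lies in computing it.

### 3.2 Transport of order $p$ on concurrent lines

Formula (1) holds because an optimal plan of order one never crosses an edge in both directions. This fails for $p>1$. Write $(i,a)$ for the point on ray $i$ at distance $a$ from the root, and take
$$\mu=\tfrac12\delta_{(1,1)}+\tfrac12\delta_{(3,\eta)},\qquad\nu=\tfrac12\delta_{(2,1)}+\tfrac12\delta_{(3,\eta)}.$$
Leaving the common atom in place costs $2^{p-1}$. Using it as a *relay*, so that it receives from ray 1 and sends to ray 2, costs $(1+\eta)^p$. The relay is cheaper for small $\eta$.

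On concurrent lines, the amount relayed by each ray is the only unknown. The system has $2k$ rays, and we assign the root to the first. Let $\mu_i,\nu_i$ be the restrictions of $\mu,\nu$ to ray $i$, viewed as measures on $[0,\infty)$. Let $F_i,G_i$ be their *nonincreasing* quantile functions, defined on $[0,|\mu_i|]$ and $[0,|\nu_i|]$.

Take $s$ in the box $\mathcal B=\prod_{i=1}^{2k}[0,\min(|\mu_i|,|\nu_i|)]$. Remove the outermost mass $s_i$ from both $\mu_i$ and $\nu_i$, and sum the remainders over $i$. This gives measures $\mu^s,\nu^s$ on $[0,\infty)$ of mass $1-\sum_is_i$. Let $A_s$ be the nondecreasing quantile function of $\mu^s$, and let $B_s$ be the nonincreasing one of $\nu^s$. Define
$$\Phi(s)=\sum_{i=1}^{2k}\int_0^{s_i}|F_i-G_i|^p\,dt+\int_0^{1-\sum_is_i}(A_s+B_s)^p\,dt.$$

**Theorem 3.1.** *Let $p\ge1$, and let $\mu,\nu$ have $N$ atoms in total on $k$ concurrent lines. Then $\Phi$ is convex and*
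$$W_p^p(\mu,\nu)=\min_{s\in\mathcal B}\Phi(s).$$
*Once the atoms are sorted by distance to the root, the value and a subgradient of $\Phi$ at any point can be computed with $O(N+k)$ arithmetic operations and evaluations of $t^p$.*

Appendix A.1 contains the proof.

**Remark 1.** Let $r$ be the largest distance from an atom to the root. After $\mathcal B$ is rescaled to a cube, the ellipsoid method reaches additive error $\varepsilon(2r)^p$ in $O(k^2\log(k/\varepsilon))$ evaluations (Bubeck, 2015, Section 2.2). For fixed $k$ and clouds of $n$ points in $\mathbb R^d$, one tree of $\text{Db-TSW}_p$ therefore takes $O(nd+n\log(n/\varepsilon))$ operations. One slice of SW takes $O(nd+n\log n)$.

## 4 Optimal Transport with Monge Covers

Passing through the root of a concurrent system costs $(a+b)^p$, which is a Monge matrix. The cost on an arbitrary tree will be a minimum of such matrices.

In this section $X$ and $Y$ are disjoint finite sets. Each carries positive integer masses with total $M$, and integral plans have integer entries.

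**Definition 4.1.** A *Monge cover* of a cost $c:X\times Y\to\mathbb Z_{\ge0}$ is a family of integer Monge matrices $c_B$, indexed by ordered subsets $X_B\subseteq X$ and $Y_B\subseteq Y$, such that
$$c(x,y)=\min\{c_B(x,y):x\in X_B,\ y\in Y_B\}\quad\text{for all }x,y.$$
Its *size* is $S=\sum_B(|X_B|+|Y_B|)$. Entries are evaluated on demand and are not stored.

### 4.1 Sparse networks for Monge matrices

**Proposition 4.2.** *Let $A$ be an $r\times s$ Monge matrix with entries in $\{0,\dots,H\}$, where $H\ge2$. With $O(s+r\log(2s)\log H)$ operations, one can build an acyclic network with at most that many arcs and with nonnegative integer lengths, such that*
$$A(i,j)\le\operatorname{dist}(i,j)\le2A(i,j)\quad\text{for every row }i\text{ and column }j.$$
*Row vertices have no incoming arcs, column vertices have no outgoing arcs, and every path has $O(\log 2s)$ arcs.*

Appendix A.2 contains the proof.

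### 4.2 From a factor of two to the exact optimum

Gluing these networks along $X$ and $Y$ represents $c$ within a factor of two. Half of an optimal dual solution for the network is then feasible for $c$, and it accounts for at least half of the optimal value. After we subtract it, the reduced cost is still nonnegative and still has a Monge cover of size $S$. The step can therefore be repeated.

**Algorithm 1.** The input is a Monge cover with entries at most $C$, where $C\ge1$.

1. Set $c_0=4Mc$ and $T=\lceil\log_2(4MC)\rceil$.
2. For $t=0,\dots,T$:
   - Build the network for $c_t$, and call its distances $\tilde c_t$.
   - Find an optimal integral plan $\pi_t$ and optimal integer dual potentials $\varphi_t,\psi_t$ for $\tilde c_t$.
   - Set $c_{t+1}(x,y)=c_t(x,y)-\lfloor\varphi_t(x)/2\rfloor-\lfloor\psi_t(y)/2\rfloor$.
3. Return $\pi_T$.

**Theorem 4.3.** *Let $\Lambda=\log_2(2SMC)$. Algorithm 1 returns an exactly optimal plan for $c$. It can be implemented with $S\Lambda^{O(1)}$ operations and $O(\Lambda)$ minimum-cost flow computations, each with $O(S\Lambda^2)$ arcs and data bounded by $2^{O(\Lambda)}$.*

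Appendix A.3 contains the proof.

## 5 Tree Wasserstein Distance of Every Order

### 5.1 An almost-linear algorithm

**Theorem 5.1.** *Fix a rational $p>0$. Tree transport of order $p$ can be solved to accuracy $\varepsilon$ in deterministic time*
$$N^{1+o(1)}\log^{O(1)}(U/\varepsilon).$$
*For integer $p$, an exactly optimal plan can be found in time $N^{1+o(1)}\log^{O(1)}U$.*

*The algorithm makes $O(\log(NU/\varepsilon))$ calls to minimum-cost flow, each with $N\log^{O(1)}(NU/\varepsilon)$ arcs and data bounded by $(NU/\varepsilon)^{O(1)}$. Its remaining work is $N\log^{O(1)}(NU/\varepsilon)$.*

The argument extends to other ground spaces, under the same conventions on the input.

**Corollary 5.2.** *The same running times hold on graphs given with a tree decomposition of bounded width. They also hold for $N$-atom measures on an $\ell_1$-product of a bounded number of $N$-vertex trees. On planar graphs they hold with $N^{3/2+o(1)}$ in place of $N^{1+o(1)}$.*

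Appendix A.4 proves both statements.

**Remark 2.** The proof applies to any nondecreasing integer-valued cost $h(d)$ that is convex or concave. Taking $h(t)=\max(t-r,0)$ and bisecting on $r$ computes $W_\infty$. Adding one constant matrix to the cover handles truncated costs $\min(h(d),\tau)$.

### 5.2 Chains of lines are as hard as minimum-cost flow

One might hope to replace the flow solver by a formula that exploits the tree. The next theorem shows that any such formula would itself solve minimum-cost flow. Its proof uses one relay for each arc.

A *comb* is a path, called the spine, with paths called teeth attached to it. A comb with $m$ teeth embeds isometrically in a chain of $m+1$ lines. Indeed, order the attachment points along the spine and pass to a new line at each of them. The continuation of the previous line then carries the tooth.

**Theorem 5.3.** *Fix a rational $p>0$ with $p\ne1$. Given a minimum-cost flow instance with $m$ arcs and data bounded by $Q$, one can construct in time $m\log^{O(1)}(mQ)$ a tree transport instance on a comb with $O(m)$ vertices, and an accuracy $\varepsilon$, such that:*

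1. *$U$ and $1/\varepsilon$ are at most $(mQ)^{O(1)}$;*
2. *the optimal flow cost can be recovered from any $(1\pm\varepsilon)$-approximation of $\mathrm{OT}_p$;*
3. *an optimal flow can be read from $m$ entries of any solution of accuracy $\varepsilon$.*

*The recovery also takes time $m\log^{O(1)}(mQ)$.*

**Corollary 5.4.** *For each such $p$, tree transport is solvable in time $N\log^{O(1)}(NU/\varepsilon)$ if and only if minimum-cost flow is solvable in time $m\log^{O(1)}(mQ)$. Moreover, with data written in binary, computing $W_2^2$ on chains of lines is $\mathrm P$-hard under $\mathrm{NC}$ reductions.*

Appendix A.5 proves both statements.

**Remark 3.** Formula (1) and the quantile formula for $W_2^2$ on a line can both be evaluated in polylogarithmic time with polynomially many processors. Unless $\mathrm{NC}=\mathrm P$, no formula for $W_2^2$ on trees has this property. The statement concerns arbitrary measures on chains whose number of lines is part of the input.

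## 6 Conclusion

Transport on trees is solvable in almost-linear time in every order. Order one is exceptional because it has a formula, whereas every other order is equivalent to minimum-cost flow, even on chains of lines. On a fixed number of concurrent lines, sorting and a small convex problem suffice for all $p\ge1$.

These results are theoretical, and we report no experiments. The almost-linear flow solver is not currently practical, although Algorithm 1 accepts any exact solver. We leave open whether the dependence on $U$ can be removed, and whether a flow solver can be avoided, in near-linear time, on an unbounded number of concurrent lines.

## References

- A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.
- S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
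- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
- S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer. Geometric matching and bottleneck problems. *SoCG*, 2024.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.*, 2010.
- J. Delon, J. Salomon, A. Sobolevski. Local matching indicators for transport problems with concave costs. *SIAM J. Discrete Math.*, 2012.
- S. Evans, F. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B*, 2012.
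- T. Feder, R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *J. Comput. Syst. Sci.*, 1995.
- C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.
- L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 1982.
- A. Hoffman. On simple linear programming problems. *Proc. Sympos. Pure Math.* 7, 1963.
- P. Klein, S. Subramanian. A randomized parallel algorithm for single-source shortest paths. *J. Algorithms*, 1997.
- T. Le, M. Yamada, K. Fukumizu, M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.
- T. Le, T. Nguyen, D. Phung, V. A. Nguyen. Sobolev transport: a scalable metric for probability measures with graph metrics. *AISTATS*, 2022.
- R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.
- G. Peyré, M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 2019.
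- J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.
- R. Sato, M. Yamada, H. Kashima. Fast unbalanced optimal transport on a tree. *NeurIPS*, 2020.
- R. Sharathkumar, P. Agarwal. Algorithms for the transportation problem in geometric settings. *SODA*, 2012.
- V.-H. Tran et al. Tree-sliced Wasserstein distance on a system of lines. arXiv:2406.13725, 2024.
- H. V. Tran, K. N. M. Nguyen, T. Pham, T. T. Chu, T. Le, T. M. Nguyen. Distance-based tree-sliced Wasserstein distance. *ICLR*, 2025a.
- T. Tran, V.-H. Tran, T. Chu, T. Pham, L. El Ghaoui, T. Le, T. M. Nguyen. Tree-sliced Wasserstein distance with nonlinear projection. *ICML*, 2025b.
- G. Zuzic. A simple boosting framework for transshipment. *ESA*, 2023.

## A Theoretical Proofs

### A.1 Proof of Theorem 3.1

Call the distance from an atom to the root its *radius*. Each $s\in\mathcal B$ defines a plan: match the outermost masses monotonically within each ray, and couple the remainders according to $(A_s,B_s)$. Points of radii $a$ and $b$ are at distance at most $a+b$, so $W_p^p\le\Phi(s)$.

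**Potentials.** Fix $s$. Index rows by the radii of the atoms of $\mu$ in increasing order, and columns by those of $\nu$ in decreasing order. The matrix $(a+b)^p$ is Monge. The support of the coupling $(A_s,B_s)$ lies on a path from the first entry to the last, advancing one row or one column at each step. Define $u,v$ by requiring $u(a)+v(b)=(a+b)^p$ along this path.

The matrix $(a+b)^p-u(a)-v(b)$ is Monge and vanishes on the path. Compare a horizontal step in any row with the step that the path takes between the same two columns. The Monge inequality shows that entries do not decrease as one moves along a row away from the path. The matrix is thus nonnegative, with a zero in every row and column:
$$u(a)=\min_{b'}\bigl[(a+b')^p-v(b')\bigr],\qquad v(b)=\min_{a'}\bigl[(a'+b)^p-u(a')\bigr].\tag{2}$$

Put $q(a,b)=|a-b|^p-u(a)-v(b)$. Since $|\cdot|^p$ is convex and $b'\ge-b$, the function $a\mapsto|a+b'|^p-|a-b|^p$ is nondecreasing. By (2), $q$ is nonincreasing in $a$. By symmetry it is nonincreasing in $b$.

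**Convexity.** Regard $u$ and $v$ as functions of the radius, and define
$$\Psi(s')=\int u\,d\mu+\int v\,d\nu+\sum_i\int_0^{s_i'}q(F_i,G_i)\,dt.$$
By (2), we have $\Psi\le\Phi$ on $\mathcal B$. The choice of the path gives $\Psi(s)=\Phi(s)$.

Each integrand $q(F_i,G_i)$ is nondecreasing, so $\Psi$ is convex. Ignoring coordinates in which $\mathcal B$ has zero width, the vector $\bigl(q(F_i(s_i),G_i(s_i))\bigr)_i$ is a subgradient of $\Psi$ at $s$, and hence of $\Phi$. Since $s$ was arbitrary, $\Phi$ is convex. The remainders, the path, the potentials and this vector are found by scanning the sorted atoms, with $O(N+k)$ operations.

**Lower bound.** Let $\pi$ be any plan. Let $\pi_i$ be its part from ray $i$ to ray $i$, and let $s_i$ be the mass of $\pi_i$. Take the potentials belonging to this $s$. By (2), the cost of $\pi$ is at least
$$\int u\,d\mu+\int v\,d\nu+\sum_i\int q\,d\pi_i.$$
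The marginals of $\pi_i$ are dominated by $\mu_i$ and $\nu_i$. Their nonincreasing quantile functions therefore satisfy $\tilde F_i\le F_i$ and $\tilde G_i\le G_i$ almost everywhere on $(0,s_i)$. Monotone rearrangement on the line, followed by the monotonicity of $q$, gives
$$\int q\,d\pi_i\ge\int_0^{s_i}q(\tilde F_i,\tilde G_i)\,dt\ge\int_0^{s_i}q(F_i,G_i)\,dt.$$
So $\pi$ costs at least $\Psi(s)=\Phi(s)$. ∎

### A.2 Proof of Proposition 4.2

Put $g(j)=\min_iA(i,j)\ge0$ and $A'(i,j)=A(i,j)-g(j)$. Then $A'$ is a nonnegative Monge matrix with a zero in every column.

**Sublevel sets of rows are intervals.** Fix a row $i$ and columns $j_1<j<j_2$. Choose $i'$ with $A'(i',j)=0$. If $i'\le i$, then
$$A'(i,j)\le A'(i',j_1)+A'(i,j)\le A'(i',j)+A'(i,j_1)=A'(i,j_1).$$
If $i'\ge i$, then
$$A'(i,j)\le A'(i,j)+A'(i',j_2)\le A'(i,j_2)+A'(i',j)=A'(i,j_2).$$
Hence $J(i,\tau)=\{j:A'(i,j)\le\tau\}$ is an interval for every $\tau$.

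**The network.** Build a balanced binary tree whose leaves correspond to the columns in order, with arcs of length zero from parents to children. Join leaf $j$ to the column vertex $j$ by an arc of length $g(j)$.

Let $\Theta=\{0,1,2,4,\dots,2^{\lceil\log_2H\rceil}\}$. For each row $i$ and each $\tau\in\Theta$, write $J(i,\tau)$ as the union of the leaf sets of $O(\log2s)$ nodes. Join the row vertex $i$ to these nodes by arcs of length $\tau$.

The distance from $i$ to $j$ is $g(j)+\tau$, where $\tau$ is the least element of $\Theta$ that is at least $A'(i,j)$. Since $A'(i,j)$ is a nonnegative integer, $\tau\le2A'(i,j)$. This proves both distance bounds.

**Construction.** The column minima of $A$ and the row minima of $A'$ take $O(r+s)$ operations. A nonempty $J(i,\tau)$ contains the minimizer of row $i$, so two binary searches find its endpoints. The stated counts follow. ∎

### A.3 Proof of Theorem 4.3

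Write $c(\pi)$ for the cost of a plan and $\mathrm{OPT}(c)$ for the minimum cost. The minimum is attained by an integral plan.

**One round.** Suppose that $c_t\ge0$ has a Monge cover on the given index sets, with entries at most $H_t$. Every matrix of the cover dominates $c_t$, so it is nonnegative. Apply Proposition 4.2 to each matrix and glue the networks along $X$ and $Y$. Every path from $X$ to $Y$ stays in one of these networks. Therefore
$$c_t\le\tilde c_t\le2c_t.\tag{3}$$

Give each arc capacity $M$, and compute a minimum-cost flow from the masses on $X$ to those on $Y$. The capacities impose no restriction, because the network is acyclic. Decompose the flow into paths by repeatedly following arcs with positive flow and subtracting the bottleneck. Each step empties an arc and takes $O(\log S)$ operations. This gives an integral plan $\pi_t$.

A second flow computation gives the potentials. Add the reverse of each arc carrying flow, with negated length. By optimality, the resulting graph has no negative cycle. Add a vertex $o$ with arcs of length zero to all other vertices, and let $\rho$ be the distance from $o$.

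Now send one unit from $o$ to every other vertex at minimum cost, with all capacities equal to the number of vertices. Any such flow $f$ has cost
$$\sum_z\rho(z)+\sum_{e=(z,z')}f_e\bigl(\operatorname{length}(e)+\rho(z)-\rho(z')\bigr).$$
The terms of the second sum are nonnegative, and they vanish for the flow along a shortest-path tree. Thus an optimal flow uses only arcs with $\rho(z')=\rho(z)+\operatorname{length}(e)$. The arcs that it uses reach every vertex from $o$, so a graph search recovers $\rho$.

Set $\varphi_t(x)=-\rho(x)$ and $\psi_t(y)=\rho(y)$. Then
$$\varphi_t(x)+\psi_t(y)\le\tilde c_t(x,y),\quad\text{with equality on the support of }\pi_t.\tag{4}$$
So the plan and the potentials are optimal for $\tilde c_t$.

**Progress.** By (3) and (4), $c_{t+1}\ge c_t-\tilde c_t/2\ge0$. Subtracting the same row and column terms from each matrix gives a Monge cover of $c_{t+1}$. Only the accumulated potentials need to be stored.

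Let $g_t=\mathrm{OPT}(c_t)$. Each floor loses at most $1/2$, and $X\cup Y$ has total mass $2M$. Hence
$$g_{t+1}\le g_t-\tfrac12\mathrm{OPT}(\tilde c_t)+M\le\tfrac12g_t+M.$$
Since $g_0\le4M^2C$, we obtain $g_T\le2^{-T}g_0+2M\le3M$.

**Exactness.** By (3), we have $c_T(\pi_T)\le\mathrm{OPT}(\tilde c_T)\le2g_T$. The costs $c_T$ and $4Mc$ differ by the same amount on all plans, so
$$4M\bigl(c(\pi_T)-\mathrm{OPT}(c)\bigr)=c_T(\pi_T)-g_T\le3M.$$
The quantity in parentheses is a nonnegative integer, so it is zero.

**Size of the numbers.** Given $x$ and $y$, choose $x',y'$ such that $(x,y')$ and $(x',y)$ lie in the support of $\pi_t$. By (4),
$$\varphi_t(x)+\psi_t(y)\ge\tilde c_t(x,y')+\tilde c_t(x',y)-\tilde c_t(x',y')\ge-2H_t.$$
We may thus take $H_0=4MC$ and $H_{t+1}=2H_t+1$, so that $H_T=O(M^2C^2)$. After shifting the potentials so that $\varphi_t$ vanishes at one point, they are bounded by $4H_t$ in absolute value. Each of the $T+1$ rounds therefore has $O(S\Lambda^2)$ arcs and numbers of size $2^{O(\Lambda)}$. ∎

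### A.4 Proof of Theorem 5.1 and Corollary 5.2

**Hub labelings.** A hub labeling assigns to each point $x$ a set $\mathcal H(x)$ of hubs and nonnegative integers $r(x,z)$, for $z\in\mathcal H(x)$, such that
$$d(x,y)=\min_{z\in\mathcal H(x)\cap\mathcal H(y)}\bigl(r(x,z)+r(y,z)\bigr).\tag{5}$$
Its size is $\sum_x|\mathcal H(x)|$.

We recall the standard construction. In a connected piece $P$ of a graph, choose a separator whose removal leaves components with at most $2|P|/3$ vertices. Make each separator vertex $z$ a hub of every $x\in P$, and let $r(x,z)$ be their distance within $P$. Then recurse on the components.

Every sum in (5) is the length of a walk from $x$ to $y$. A shortest path lies inside the first piece whose separator it meets. Hence (5) holds, and $r\le U$.

A tree has separators consisting of one vertex, and a graph of bounded treewidth has separators of bounded size. In both cases the labeling has size $O(N\log N)$. Planar graphs have separators of size $O(\sqrt{|P|})$, computable in linear time (Lipton & Tarjan, 1979), which gives size $O(N^{3/2})$. With Dijkstra's algorithm, the construction times match these bounds up to logarithmic factors.

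In an $\ell_1$-product of $j$ trees, take tuples of hubs and add the values of $r$. This gives $O(\log^jN)$ hubs for each atom.

**The Monge cover.** Let $h:\{0,\dots,2U\}\to\mathbb Z_{\ge0}$ be nondecreasing, and either convex or concave. By monotonicity and (5),
$$h(d(x,y))=\min_{z\in\mathcal H(x)\cap\mathcal H(y)}h\bigl(r(x,z)+r(y,z)\bigr).$$
Let $X$ and $Y$ be disjoint copies of the two supports, with masses multiplied by $M$. For each hub $z$, sort the atoms having that hub by $r(\cdot,z)$. With the orders described in Section 2, the matrix on the right is Monge. We obtain a Monge cover whose size is at most twice that of the labeling.

For integer $p$, apply Theorem 4.3 with $h(t)=t^p$ and the flow algorithm cited in Section 2.

**Other orders.** Suppose that $p$ is not an integer. By the mean value theorem, there is $\gamma=\gamma(p)>0$ with the following property on $\{0,\dots,2U\}$. The first differences of $t^p$ are at least $\gamma/U^2$. Its second differences have the sign of $p-1$ and absolute value at least $\gamma/U^2$.

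Let $E=\lceil4U^2/\gamma+1+2/\varepsilon\rceil$. Put $h(0)=0$. For $t\ge1$, let $h(t)$ be an integer within $1$ of $Et^p$, computed by a fixed routine in time $\log^{O(1)}(EU)$.

Rounding changes first differences by at most $2$ and second differences by at most $4$. So $h$ is nondecreasing, and it is convex or concave. It also agrees with $Et^p$ up to a factor $1\pm1/E$. An optimal plan for $h$ therefore solves the original instance within a factor $(E+1)/(E-1)\le1+\varepsilon$. Theorem 4.3 applies with $C=(U/\varepsilon)^{O(1)}$. ∎

### A.5 Proof of Theorem 5.3 and Corollary 5.4

**Normalization.** Settle loops separately and delete isolated nodes. Number the remaining nodes $1,\dots,n$, where $n\le2m$. Replacing $f_e$ by $\kappa_e-f_e$ reverses an arc, negates its cost, and changes the balances and the objective by known amounts. We may thus assume that every arc $e=(i,j)$ has $i<j$.

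Put $Z=\sum_e\kappa_e$. Feasibility gives $|b_i|\le Z$. Let $\mathrm{opt}$ be the optimal flow cost, which is an integer.

Since $p\ne1$, there is an integer $K=K(p)$ such that, for every $R>0$, the function $h(t)=t^p/R^{p-1}$ satisfies
$$\frac1K\le h'\le K,\qquad\frac1{KR}\le|h''|\le\frac KR\qquad\text{on }[R/2,2R].$$
Choose
$$\lambda=24KZ,\qquad\Gamma=\lambda(nQ+1),\qquad\Delta=16K^2n\Gamma,\qquad R=8Kn\Delta.$$
We use the cost $h(d)$ and integer masses. This multiplies $\mathrm{OT}_p$ by a known constant.

**The spine.** The spine is an interval of the real line containing the points
$$x_i=i\Delta,\qquad y_i=\begin{cases}R+i\Delta,&p>1,\\R-i\Delta,&p<1.\end{cases}$$
Put $D_{ji}=y_i-x_j$, which lies in $[3R/4,9R/8]$. Define
$$\ell_{ji}=\begin{cases}h(R)+h'(R)(i-j)\Delta,&p>1,\\\tfrac12\bigl(h(D_{ii})+h(D_{jj})\bigr),&p<1.\end{cases}$$
In both cases $\ell_{ji}$ is a function of $j$ plus a function of $i$, and $\ell_{ii}=h(D_{ii})$. When $p<1$, the number $D_{ji}$ is the midpoint of $D_{ii}$ and $D_{jj}$. Taylor's theorem gives, in both cases,
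$$h(D_{ji})-\ell_{ji}=\tfrac12|h''(\xi)|(i-j)^2\Delta^2$$
for some $\xi\in[R/2,2R]$. Consequently,
$$\Gamma\le h(D_{ji})-\ell_{ji}\le n\Delta/16\qquad(i\ne j).\tag{6}$$

**The teeth.** For an arc $e=(i,j)$, consider
$$\rho_e(a)=h(D_{ji}-2a)-\ell_{ji},\qquad0\le a\le R/8.$$
Its derivative lies in $[-2K,-2/K]$. By (6), we have $\rho_e(0)\ge\Gamma$ and $\rho_e(R/8)\le n\Delta/16-2n\Delta\le-\Gamma$. Also $|\lambda w_e|\le\Gamma-\lambda$. Bisection, with values computed to within $1$, therefore finds an integer $a_e\in[1,R/8]$ with
$$|\rho_e(a_e)+\lambda w_e|\le3K.\tag{7}$$

Attach a tooth of length $D_{ji}-a_e$ at the point $x_j+a_e$ of the spine. Place the atoms of $\mu$ (sources) and of $\nu$ (sinks) as follows, and give each atom a *class*.

| Atom | Position | Mass | Class |
|---|---|---|---|
| spine source $i$ | $x_i$ | $Z+b_i$ | $i$ |
| spine sink $i$ | $y_i$ | $Z$ | $i$ |
| source of $e=(i,j)$ | height $a_e$ on its tooth | $\kappa_e$ | $j$ |
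| sink of $e=(i,j)$ | height $D_{ji}-a_e$ on its tooth | $\kappa_e$ | $i$ |

Both measures have mass $M=(n+1)Z$. The comb has at most $2n+3m$ vertices, diameter at most $4R$, and total length $(mQ)^{O(1)}$.

**Reduced costs.** For a source of class $j$ and a sink of class $i$, put $\bar c=h(d)-\ell_{ji}$. Passing from $h(d)$ to $\bar c$ changes the cost of every plan by the same explicit amount. The source and the sink on tooth $e$ have $\bar c=\rho_e(a_e)$. Call all other source–sink pairs *external*.

The *foot* of an atom is its nearest point on the spine. For a source of class $j$, foot minus height equals $x_j$. For a sink of class $i$, foot plus height equals $y_i$. An external pair therefore has $d\ge D_{ji}$, with equality when the source's foot is not to the right of the sink's foot. By (6),
$$\bar c\ge0\text{ for all external pairs},\qquad\bar c\ge\Gamma\text{ for external pairs of different classes}.\tag{8}$$

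For a plan $\pi$, define
$$V(\pi)=\bar c(\pi)/\lambda+\sum_ew_e\kappa_e.$$
Let $f_e\in[0,\kappa_e]$ be $\kappa_e$ minus the mass that $\pi$ moves within tooth $e$. Let $\bar c_{\rm ext}(\pi)$ be the reduced cost of the external part of $\pi$. By (7),
$$\bigl|V(\pi)-w\cdot f-\bar c_{\rm ext}(\pi)/\lambda\bigr|\le3KZ/\lambda=1/8.\tag{9}$$

**From flows to plans.** Let $f^*$ be an optimal flow. For each $e=(i,j)$, move $\kappa_e-f_e^*$ within the tooth. Send $f_e^*$ from spine source $i$ to the sink of $e$, and $f_e^*$ from the source of $e$ to spine sink $j$. Finally, send $Z$ minus the inflow at $i$ from spine source $i$ to spine sink $i$. The balance equations show that this is a plan.

All its external pairs join atoms of the same class. Their feet are ordered correctly, because $x_i\le x_j+a_e\le R/4<y_j$ for each arc $e=(i,j)$. Their reduced costs therefore vanish, and (9) gives
$$\min V\le\mathrm{opt}+1/8.\tag{10}$$

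**From plans to flows.** Let $\pi$ be any plan. For $j\ne i$, let $z_{ji}$ be the mass that it moves through external pairs from class $j$ to class $i$, and put $|z|=\sum z_{ji}$.

The external mass leaving sources of class $i$ is $Z+b_i$ plus the inflow of $f$ at $i$. The external mass entering sinks of class $i$ is $Z$ plus the outflow of $f$ at $i$. Hence $(f,z)$ has balances $b$ in the graph enlarged by extra arcs $j\to i$ for all $j\ne i$.

Decompose the circulation $(f^*-f,-z)$ into simple cycles that agree with its sign on every arc. Add to $(f,z)$ all cycles that contain an extra arc. Their total weight is at most $|z|$, and each changes $w\cdot f$ by at most $nQ$ per unit weight. The result is a flow in the original graph, so $w\cdot f+nQ|z|\ge\mathrm{opt}$. Together with (8) and (9), this gives
$$V(\pi)\ge w\cdot f+(nQ+1)|z|-\tfrac18\ge\mathrm{opt}+|z|-\tfrac18.\tag{11}$$

**Recovery.** Every plan has $h$-cost at most $4^pMR$. Take $\varepsilon=1/(4^{\lceil p\rceil+1}MR)$. A relative error $\varepsilon$ in the cost then changes $V$ by at most $1/4$.

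By (10) and (11), we have $|\min V-\mathrm{opt}|\le1/8$. Rounding the approximate value of $\min V$ to the nearest integer thus gives $\mathrm{opt}$. The known constants in $V$ are needed only to $O(\log(mQ))$ bits.

If $\pi$ is an integral solution of accuracy $\varepsilon$, then $V(\pi)\le\mathrm{opt}+3/8$. By (11), $|z|\le1/2$, so $z=0$ and $f$ is an integral flow. The first inequality in (11) now gives $w\cdot f\le\mathrm{opt}+1/2$, so $f$ is optimal. This proves Theorem 5.3.

**The corollary.** The equivalence follows from Theorems 5.1 and 5.3.

For $p=2$, the equation $\rho_e(a)=-\lambda w_e$ is quadratic. The integer part of its root in $[0,R/8]$ satisfies (7), so it can replace the bisection. The reduction then uses only sorting, iterated addition, a bounded number of layers of integer arithmetic, and integer square roots. All of these are in $\mathrm{NC}$.

Maximum flow is a special case of minimum-cost flow, and computing its value with binary capacities is $\mathrm P$-hard (Goldschlager et al., 1982). The comb embeds isometrically in a chain of lines, which completes the proof. ∎
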